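# Exact Finite-Time Current Sharing and Voltage Balancing in DC Microgrids with Strictly Feasible Time-Varying Demands

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines, up to a boundary case, which time-varying demands allow a Direct Current (DC) microgrid with bounded converter voltages to attain exact proportional current sharing and exact regulation of the weighted average voltage. The model is linear and comprises Buck converters, resistive-inductive lines, constant conductances and bounded current loads. The connected electrical topology is unknown, and the parameters and the demand are known only through bounds. Measurements, switching, and communication over a connected undirected graph are assumed ideal. The two objectives single out an ideal converter input. If this input keeps leaving the converter range by a fixed amount, no controller attains them. Conversely, for each $\varepsilon>0$ we construct one distributed controller that attains both in finite time, from every initial state, whenever the asymptotic margin of the ideal input to the converter limits exceeds $\varepsilon$. The controller combines a short local start-up test, relay feedback and an adaptation law derived from the energy balance of the circuit.

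*Index Terms*—DC microgrids, Current sharing, Voltage regulation, Input constraints, Sliding mode control, Adaptive control.

## I. INTRODUCTION

Photovoltaic panels, batteries and most electronic loads operate with direct current, which makes DC microgrids a natural way to connect them. The Distributed Generation units (DGUs) of such a network should divide the demand according to their ratings and keep the average voltage at its reference. These requirements are usually studied at a steady state. However, inverter ripple and pulsed loads may prevent a steady state from ever being reached. Moreover, a Buck converter can only apply a voltage between zero and that of its source. It is therefore natural to ask for which demands the two requirements can be met at every instant, and how much is lost when the controllers are distributed and do not know the network.

### A. Literature review

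Regulation of the average voltage together with current sharing was proposed in [2] and analyzed for consensus-based controllers in [3]. Our starting point is the work of Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft [1], which includes filter and line dynamics and unknown parameters. For constant demands, [1, Theorems 1 and 2] give exponential convergence to current sharing and voltage balancing in finite time. The reaching argument assumes known bounds on a drift term that depends on the state and the input [1, (22), (24), (30)], and the control amplitude has to dominate these bounds.

Later results cover linear averaging controllers [4], nonlinear loads [5], [6], unactuated buses [7], and voltage containment with practical current sharing [8]. They concern the stability of an equilibrium. Finite-time secondary controllers have also been proposed, see for instance [9].

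Time-varying demands have been described by stochastic models [10] or, in general agreement problems, by exosystems [11]. The closest result that needs no such model is due to Kawano, Cucuzzella, Feng and Scherpen [12, Theorem 5.7]. It gives asymptotic current sharing under the hypothesis that sharing can be sustained by a constant input, and it does not treat input limits. We are not aware of an earlier global result that gives exact sharing and balancing for general unknown time-varying demands up to the converter limits.

### B. Main contributions

We consider the model of [1], with load conductances, time-varying demands and input limits added, and with ideal measurements, communication and switching. To each demand we associate a number $\Delta$, the asymptotic margin between the input required by the objectives and the converter limits.

1. For every $\varepsilon>0$, one distributed controller, tuned from $\varepsilon$ and a priori data, attains both objectives exactly after a finite time whenever $\Delta>\varepsilon$ (Theorem 1). This holds for every initial state and every connected network within the known parameter bounds.
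2. If $\Delta<0$, no admissible input attains them, even one computed centrally from the true network and the future demand (Theorem 2).

Compared with [1], current sharing becomes exact in finite time and the demand may vary. The assumed drift bounds are replaced by a condition that is necessary up to an arbitrarily small margin, and the integrators need no particular initialization. The price is a considerably more complex controller (Remark 2).

The main difficulty is that a converter close to its limit cannot overpower the network dynamics. It can only fix the sign of the input error. This sign dissipates the incremental energy of the circuit, in the sense of [13], if the ideal current is known, but that current depends on the unknown network and demand. Our key observation is that the energy balance can be written so that the error in the current reference enters linearly, with coefficients that the DGUs can compute. The reference can then be learned by a gradient law, without identifying the network.

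The other ingredients are known: exact average tracking [14]–[16], Levant's differentiator and square-root sliding surface [17], [18], Laguerre-type filter banks [19], and dual averaging [20]. Competing with the best linear filter is an idea from online control [21]. The use of open-loop stability to bound the signals of a saturated adaptive loop appears in [22].

### C. Outline

Section II gives the model, and Section III defines the objectives and the margin. Sections IV and V construct the controller. Section VI proves the two theorems, Section VII works out an example, and Section VIII concludes.

We write $\langle z\rangle=\langle z_i\rangle=\frac1n\sum_{i=1}^n z_i$, and $|\cdot|$ for the Euclidean norm and its induced norm. The vector of ones is $\mathbb 1$ and the identity is $\mathbb I$. The set-valued sign, with $\operatorname{Sgn}(0)=[-1,1]$, acts entrywise, and $\lfloor z\rceil^{1/2}=|z|^{1/2}\operatorname{sgn}z$. A property holds *eventually* if it holds almost everywhere (a.e.) after a finite time, which may depend on the solution and on the tuning.

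## II. DC MICROGRID MODEL

The microgrid has $n\ge2$ DGUs and $m$ lines, forming a connected simple graph with incidence matrix $\mathcal B$. Its dynamics are

$$
\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u\\
C_t\dot V&=I_t+\mathcal BI-GV-I_L(t)\\
L\dot I&=-\mathcal B^\top V-RI .
\end{aligned}\tag{1}
$$

The state $x=(I_t,V,I)$ collects the generated currents, the load voltages and the line currents. The filter parameters $R_t,L_t,C_t$, the line parameters $R,L$ and the load conductances $G$ are constant diagonal matrices. The converter voltages satisfy

$$
u(t)\in\mathcal U=\prod_{i=1}^n[u_i^-,u_i^+],\qquad u_i^-<u_i^+ .\tag{2}
$$

For a Buck converter the interval is $[0,V_{DC_i}]$. The model of [1] has $G=0$ and constant $I_L$.

Each DGU has a voltage reference $V_i^\star$ and a weight $w_i>0$. We put $W=\operatorname{diag}(w_1,\dots,w_n)$ and $a=W^{-1}\mathbb 1$, so that $a_i$ represents the capacity of DGU $i$.

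*Assumption 1:* (**Available information**) DGU $i$ measures $I_{ti}$ and $V_i$. The electrical graph is unknown. The diagonal entries of $R_t,L_t,C_t,R,L$ lie in known compact subintervals of $(0,\infty)$, and those of $G$ in a known compact subinterval of $[0,\infty)$. The demand $I_L$ is an unknown Lebesgue measurable function with a known bound.

*Assumption 2:* (**Communication**) The DGUs communicate continuously and without delay over a connected undirected graph. Its Laplacian is $\mathcal L_c$, with smallest positive eigenvalue $\ell_c$.

Both assumptions are in force throughout. The *design data* are $n,W,V^\star,\mathcal U,\mathcal L_c$ and the bounds in Assumption 1. A network within these bounds is *admissible*. The letter $K$ denotes positive constants that depend only on the design data and may change from line to line. Constants $K_\varepsilon$ may also depend on $\varepsilon$.

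The controller uses the local values $L_{ti}$ and $R_{ti}$. These can be obtained under Assumption 1.

*Lemma 1:* (**Start-up test**) Fix any $\tau>0$, and apply $u_i=u_i^-$ on $[0,\tau)$ and $u_i=u_i^+$ on $[\tau,2\tau]$. Then DGU $i$ can compute $L_{ti}$ and $R_{ti}$ from its measurements on $[0,2\tau]$.

*Proof:* Let $f_1(t)=I_{ti}(t)-I_{ti}(0)$ and $f_2(t)=\int_0^tI_{ti}$. By (1),
$$L_{ti}f_1(t)+R_{ti}f_2(t)=\int_0^t(u_i-V_i).$$
Since $\dot I_{ti}$ jumps at $\tau$, the function $f_1$ is not $C^1$, while $f_2$ is $C^1$ and not identically zero. They are thus linearly independent, and the $2\times2$ least-squares equations on $[0,2\tau]$ have a unique solution. ∎

From now on, time is counted from the end of this test.

## III. CURRENT SHARING AND VOLTAGE BALANCING

We require the following two properties for some finite $T_r$.

*Objective 1:* (**Exact proportional current sharing**)
$$
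w_iI_{ti}(t)=w_jI_{tj}(t)\quad\text{for all } i,j\text{ and all }t\ge T_r.\tag{3}
$$

*Objective 2:* (**Exact voltage balancing**)
$$
\mathbb 1^\top W^{-1}V(t)=\mathbb 1^\top W^{-1}V^\star\quad\text{for all }t\ge T_r.\tag{4}
$$

Define
$$
y=WI_t,\quad d=y-\langle y\rangle\mathbb 1,\quad v=\langle a_i(V_i-V_i^\star)\rangle,\quad \eta=\langle d_i^2\rangle+v^2.\tag{5}
$$
The two objectives together say that $\eta(t)=0$ for $t\ge T_r$.

### A. Ideal trajectory and input margin

Let
$$
c=\frac1{\langle a_i^2/C_{ti}\rangle},\qquad \gamma_i=\frac{c\,a_i^2}{C_{ti}},\qquad \Pi=\mathbb I-\frac cn\,aa^\top C_t^{-1}.\tag{6}
$$
Then $\langle\gamma\rangle=1$, $\Pi a=0$ and $a^\top C_t^{-1}\Pi=0$. Imposing $I_t=a\lambda^\circ$ and $a^\top\dot V=0$ in (1) leads to

$$
\begin{aligned}
C_t\dot V^\circ&=\Pi(\mathcal BI^\circ-GV^\circ-I_L),&V^\circ(0)&=V^\star,\\
L\dot I^\circ&=-\mathcal B^\top V^\circ-RI^\circ,&I^\circ(0)&=0,\\
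\lambda^\circ&=\tfrac cn\,a^\top C_t^{-1}(I_L+GV^\circ-\mathcal BI^\circ).
\end{aligned}\tag{7}
$$

We call the demand *regular* if $a^\top C_t^{-1}I_L$ eventually coincides with a locally absolutely continuous function. The same then holds for $\lambda^\circ$, and we use that representative. On a half-line, $x^\circ=(a\lambda^\circ,V^\circ,I^\circ)$ solves (1), has $\eta=0$, and corresponds to the *ideal input*
$$
u^\circ=L_ta\dot\lambda^\circ+R_ta\lambda^\circ+V^\circ.\tag{8}
$$

*Definition 1:* (**Input margin**) For a regular demand,
$$
\Delta=\operatorname*{ess\,lim\,inf}_{t\to\infty}\ \min_i\ \min\{u_i^\circ(t)-u_i^-,\ u_i^+-u_i^\circ(t)\}.\tag{9}
$$
For any other demand, $\Delta=-\infty$.

Let $A$ be the state matrix of (1). Let $A_0$ be the operator on $\mathcal H=\{(E,X)\in\mathbb R^n\times\mathbb R^m:a^\top E=0\}$ that defines the system
$$
C_t\dot E=\Pi(\mathcal BX-GE),\qquad L\dot X=-\mathcal B^\top E-RX.\tag{10}
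$$

*Lemma 2:* (**Open-loop and zero dynamics**) There are $K,\omega>0$ and $b_0\ge2$ such that, for every admissible network, $t\ge0$, $b\ge b_0$ and integer $k\ge0$,
$$
|e^{At}|+|e^{A_0t}|\le Ke^{-\omega t},\qquad |(\mathbb I+A_0/b)^k|\le Ke^{-\omega k/b}.\tag{11}
$$

*Proof:* Along $\dot x=Ax$, the stored energy has derivative $-I_t^\top R_tI_t-V^\top GV-I^\top RI$. If this vanishes identically, then $I_t=0$ and $I=0$, and the first line of (1) gives $V=0$.

Along (10) we have $E^\top\Pi=E^\top$. Hence $\frac12(E^\top C_tE+X^\top LX)$ has derivative $-E^\top GE-X^\top RX$. If this vanishes identically, then $X=0$ and $\mathcal B^\top E=0$. Connectedness and $a^\top E=0$ give $E=0$. By LaSalle's principle, $A$ and $A_0$ are Hurwitz.

There are finitely many graphs, and for each of them the parameters range over a compact set. The solution of $A_0^\top P+PA_0=-\mathbb I$ is therefore uniformly bounded and uniformly positive definite, and likewise for $A$. This proves the first estimate. The second follows because, for $b\ge2|A_0^\top PA_0|$,
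$$
(\mathbb I+A_0/b)^\top P(\mathbb I+A_0/b)\preceq P-\frac{\mathbb I}{2b}\preceq\Big(1-\frac1{2b|P|}\Big)P. \qquad ∎
$$

In particular, $\Delta$ is unchanged if (7) is started at another time, or from another state with $a^\top V^\circ=a^\top V^\star$.

### B. Error coordinates

For a regular demand, put $\tilde x=(\tilde I_t,\tilde V,\tilde I)=x-x^\circ$ and $\tilde u=u-u^\circ$. Then $v=\langle a_i\tilde V_i\rangle$ and, eventually,

$$
\begin{aligned}
L_t\dot{\tilde I}_t&=-R_t\tilde I_t-\tilde V+\tilde u\\
C_t\dot{\tilde V}&=\tilde I_t+\mathcal B\tilde I-G\tilde V\\
L\dot{\tilde I}&=-\mathcal B^\top\tilde V-R\tilde I .
\end{aligned}\tag{12}
$$

The next lemma shows that $\lambda^\circ$ is the output of a stable filter driven by $y$, $v$ and $\dot v$. The filter depends on the network but not on the demand.

*Lemma 3:* (**Representation of the ideal current**) Let the demand be regular and let $\xi=(\tilde V-cvC_t^{-1}a,\ \tilde I)\in\mathcal H$. There are constant $F,f,h,h_0$, of norm at most $K$ and with $F\mathbb 1=0$, such that wherever (12) holds,
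$$
\dot\xi=A_0\xi+Fy+fv,\tag{13}
$$
$$
\lambda^\circ=\langle\gamma_iy_i\rangle-c\dot v+h^\top\xi+h_0v.\tag{14}
$$
The vector $\chi=W\tilde I_t+(h^\top\xi+h_0v)\mathbb 1$ satisfies
$$
c\dot v=\langle\gamma_i\chi_i\rangle,\qquad \chi=d+(c\dot v-\langle\gamma_id_i\rangle)\mathbb 1.\tag{15}
$$
The linear map $\tilde x\mapsto(\chi,v,\xi)$ and its inverse have norm at most $K$.

*Proof:* Let $E=\tilde V-cvC_t^{-1}a$. By (6), $a^\top E=0$ and
$$
C_t\dot E=\Pi C_t\dot{\tilde V}=\Pi(W^{-1}y+\mathcal B\tilde I-G\tilde V).
$$
Substitute $\tilde V=E+cvC_t^{-1}a$ here and in the last line of (12). This gives (13) with $Fy=(C_t^{-1}\Pi W^{-1}y,0)$, so that $F\mathbb 1=0$.

Multiplying the second line of (12) by $\frac cna^\top C_t^{-1}$ gives (14), with
$$h^\top\xi+h_0v=\tfrac cn\,a^\top C_t^{-1}(\mathcal B\tilde I-G\tilde V).$$
Since $W\tilde I_t=y-\lambda^\circ\mathbb 1$, the first identity in (15) is (14). The second follows from the first, because $\chi-d$ is a multiple of $\mathbb 1$. Finally, $(\xi,v)$ determines $(\tilde V,\tilde I)$, and $\chi$ then determines $\tilde I_t$. All coefficients are uniformly bounded by compactness. ∎

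## IV. A CONSENSUS-BASED LEARNING ALGORITHM

In this section we describe how the DGUs compute network averages and a common current reference.

### A. Exact averaging

Given local signals $r_i$, consider the protocol
$$
\hat r=r-\mathcal L_c\pi,\qquad \dot\pi\in-\pi+\nu\operatorname{Sgn}(\mathcal L_c\hat r),\tag{16}
$$
in which DGU $i$ sends $\pi_i$ and $\hat r_i$ to its neighbours. It is a variant of the protocols in [14]–[16], and we include its short analysis.

*Lemma 4:* (**Exact averaging**) The state $\pi$ is bounded. If, on a half-line, $r$ is locally absolutely continuous and $|r+\dot r|\le\nu\ell_c-1$ a.e., then eventually $\hat r=\langle r\rangle\mathbb 1$, for every $\pi(0)$.

*Proof:* Boundedness is immediate from (16), and $\langle\hat r\rangle=\langle r\rangle$ holds identically. We have $\dot{\hat r}\in r+\dot r-\hat r-\nu\mathcal L_c\operatorname{Sgn}(\mathcal L_c\hat r)$. Thus $z=\hat r-\langle r\rangle\mathbb 1$ satisfies
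$$
\tfrac12\tfrac{d}{dt}|z|^2\le|r+\dot r|\,|z|-\nu\|\mathcal L_cz\|_1\le-|z|,
$$
and $z$ vanishes after a finite time. ∎

The controller runs six copies of (16).

| Local input $r_i$ | Local output |
|---|---|
| $y_i$ | $\hat y_i$ |
| $y_i^2$ | $\hat y_i^{(2)}$ |
| $a_i(V_i-V_i^\star)$ | $\hat v_i$ |
| $\theta_i^\top\phi_i$ | $\hat\lambda_i$ |
| $a_i^2L_{ti}(y_i-\hat\lambda_i)$ | $\hat p_i$ |
| $a_i^2R_{ti}(y_i-\hat\lambda_i)-\hat v_i$ | $\hat q_i$ |

The vectors $\theta_i$ and $\phi_i$ are defined below. DGU $i$ also forms $\hat\eta_i=\hat y_i^{(2)}-\hat y_i^2+\hat v_i^2$ and runs the differentiator
$$
\dot\zeta_{i1}=\zeta_{i2}-k_1\lfloor\zeta_{i1}-\hat v_i\rceil^{1/2},\qquad \dot\zeta_{i2}\in-k_2\operatorname{Sgn}(\zeta_{i1}-\hat v_i).\tag{17}
$$
We use the following result of Levant [17]. For each $D>0$ there are gains $k_1,k_2>0$ such that, if $\hat v_i$ has a $D$-Lipschitz derivative on a half-line, then every solution of (17) eventually satisfies $\zeta_{i1}=\hat v_i$ and $\zeta_{i2}=\dot{\hat v}_i$.

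### B. Adaptation of the current reference

Fix an integer $b\ge b_0$ and let $N=b^2$. With $Y_{i0}=y_i$ and $Z_{i0}=\hat v_i$, DGU $i$ runs the filters
$$
\dot Y_{ik}=b(Y_{i,k-1}-Y_{ik}),\qquad \dot Z_{ik}=b(Z_{i,k-1}-Z_{ik}),\qquad k=1,\dots,N,\tag{18}
$$
and sets
$$
\phi_i=(Y_{i1},\dots,Y_{iN},Z_{i1},\dots,Z_{iN},\dot Z_{i2})\in\mathbb R^{2N+1}.
$$
By (18), both $\phi_i$ and $\dot\phi_i$ are linear combinations of locally available signals.

Let $Q=\mathbb I+A_0/b$. By Lemmas 2 and 3, there is $M$, depending only on the design data, such that
$$
\gamma_i+|h_0|+1+c+\frac{|h|\,(n|F|+|f|)}b\sum_{k\ge0}|Q^k|\le M\tag{19}
$$
for all $i$, all $b\ge b_0$ and all admissible networks. Let $\Theta=\{\theta\in\mathbb R^{2N+1}:\|\theta\|_1\le M\}$. The parameter $\theta_i$ is the Euclidean projection onto $\Theta$ of a state $\vartheta_i$, with
$$
\dot\vartheta_i=\begin{cases}\operatorname{sat}\big(b^{-3}(\hat p_i\dot\phi_i+\hat q_i\phi_i)\big)&\text{in the learning phase,}\\0&\text{in the locking phase.}\end{cases}\tag{20}
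$$
Here $\operatorname{sat}$ clips each entry at $\pm1/(2N+1)$, and the phases are defined in Section V. Since the projection is nonexpansive,
$$
\|\dot\theta_i\|_1\le(2N+1)\|\dot\vartheta_i\|_\infty\le1\quad\text{a.e.}\tag{21}
$$

## V. SLIDING MODE CONTROLLER

Each converter switches between its two limits according to
$$
u_i\in\frac{u_i^++u_i^-}2-\frac{u_i^+-u_i^-}2\operatorname{Sgn}(s_i),\tag{22}
$$
so that (2) always holds. The sliding function is
$$
s_i=\begin{cases}y_i-\hat\lambda_i&\text{in the learning phase,}\\ y_i-\hat y_i+k_s\big(\zeta_{i2}+k_v\lfloor\hat v_i\rceil^{1/2}\big)&\text{in the locking phase.}\end{cases}\tag{23}
$$

*Definition 2:* (**Quiet times and phases**) Fix $T\ge2$ and $\delta\in(0,1]$. A time $t\ge T$ is *quiet* for DGU $i$ if $\hat\eta_i\le\delta^2$ on $[t-T,t]$. DGU $i$ is in the *locking phase* at time $t$ if it has a quiet time in $(t-2T,t]$. Otherwise it is in the *learning phase*.

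Given $\varepsilon>0$, choose $\alpha,k_s,k_v>0$ such that, for all $i$ and all admissible networks,
$$
2\alpha\le\varepsilon w_i/L_{ti},\qquad k_s\le w_i^2C_{ti},\qquad 10\,c\,k_v^2\le\alpha.\tag{24}
$$
The remaining parameters are chosen in Section VI: first $\nu,k_1,k_2$, then $T,\delta$, and finally $b$.

Apart from (2), the analysis uses one property of the relay. If $\Delta>\varepsilon$, then eventually
$$
\tilde u_is_i\le-\varepsilon|s_i|\quad\text{for all }i.\tag{25}
$$

*Remark 1:* (**Solutions**) With the phases fixed, the closed loop is a differential inclusion. Its right-hand side is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Local solutions therefore exist [23]. They cannot escape in finite time: $x$ and the states $\pi$ obey stable linear equations with bounded inputs, $\dot\vartheta_i$ is bounded, and (17), (18) have linear growth and bounded inputs. The set of quiet times is closed and every locking phase lasts at least $2T$, so phase changes do not accumulate. Hence solutions exist on $[0,\infty)$. The results below apply to all of them.

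## VI. STABILITY ANALYSIS

We first show that the estimates become exact, regardless of the phases. Next, we show that the learning phase makes $\eta$ small on average, and that the locking phase removes a small error in finite time. In Lemmas 5–9 we assume $\Delta>\varepsilon$.

### A. Exactness of the estimates

Define
$$
\lambda=\langle\theta_i^\top\phi_i\rangle,\qquad p=\langle a_i^2L_{ti}(y_i-\lambda)\rangle,\qquad q=\langle a_i^2R_{ti}(y_i-\lambda)\rangle-v.
$$

*Lemma 5:* (**Uniform bounds and exact estimates**) There are gains $\nu,k_1,k_2$, depending only on the design data, such that every solution has a finite time $t_s$ after which (12), (25) and the following properties hold.

*i)* $|x|,|\dot x|,|\tilde x|,|v|,|\dot v|,|\ddot v|,|\dot\eta|\le K$.

*ii)* $\|\phi_i\|_\infty,\|\dot\phi_i\|_\infty,|\ddot Z_{i1}|,|\lambda|,|p|,|\dot p|,|q|\le K$.

*iii)* $(\hat y_i,\hat v_i,\zeta_{i2},\hat\eta_i,\hat\lambda_i,\hat p_i,\hat q_i)=(\langle y\rangle,v,\dot v,\eta,\lambda,p,q)$ for all $i$.

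In particular, the bounds do not depend on $b$, $T$ or $\delta$.

*Proof:* The inputs of (1) are bounded by $K$. Eventually $u^\circ\in\mathcal U$, so the input of (12) is bounded by $K$ as well. Lemma 2 then bounds $x$, $\tilde x$ and their derivatives. By (12), $\dot v$ is a linear function of $\tilde x$, which bounds $\ddot v$. This proves *i)*.

For $\nu$ large, Lemma 4 applies to the first three copies of (16). Thus $\hat y_i,\hat v_i,\hat\eta_i$ are eventually exact. Since $|\ddot v|\le K$, so is $\zeta_{i2}$ for suitable $k_1,k_2$.

For a filter $\dot z=b(r-z)$, we have $\limsup|z|\le\operatorname{ess\,lim\,sup}|r|$. If $r$ is locally absolutely continuous, then $\dot z$ solves the same equation with input $\dot r$. Applying this along the chains (18) bounds $Y_{ik},\dot Y_{ik},Z_{ik},\dot Z_{ik},\ddot Z_{ik}$ eventually by $K$, uniformly in $k$ and $b$.

By (21) and $\|\theta_i\|_1\le M$, the signal $\theta_i^\top\phi_i$ and its derivative are then eventually bounded by $K$. Lemma 4 gives $\hat\lambda_i=\lambda$. The inputs of the last two copies and their derivatives are now bounded by $K$, so these copies become exact too. None of the eventual bounds depends on $\nu$, and therefore one sufficiently large $\nu$ serves all six copies. ∎

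### B. The learning phase

The following parameters $\theta_i^*$ are used only in the analysis.

*Lemma 6:* (**Comparison parameters**) For each $\kappa\in(0,1]$ there are constant $\theta_i^*\in\Theta$ such that $\lambda^*=\langle\theta_i^{*\top}\phi_i\rangle$ eventually satisfies
$$
|\lambda^*-\lambda^\circ+\kappa v|\le K/b.\tag{26}
$$

*Proof:* For $t\ge t_s$ let $Y_k=(Y_{1k},\dots,Y_{nk})$, $Z_k=\langle Z_{ik}\rangle$ and $\psi_k=FY_k+fZ_k\in\mathcal H$. Then $\psi_0=Fy+fv$ and $\dot\psi_k=b(\psi_{k-1}-\psi_k)$. Summation by parts shows that $\xi_N=\frac1b\sum_{k=1}^NQ^{k-1}\psi_k$ satisfies
$$
\dot\xi_N=\psi_0+\sum_{k=1}^N(Q^k-Q^{k-1})\psi_k-Q^N\psi_N=A_0\xi_N+\psi_0-Q^N\psi_N .
$$
By (11), $|Q^N|\le Ke^{-\omega b}\le K/b$. Comparison with (13) gives $|\xi-\xi_N|\le K/b$ eventually. Set
$$
\lambda^*=\langle\gamma_iY_{i1}\rangle-c\dot Z_2+h^\top\xi_N+(h_0-\kappa)Z_1.\tag{27}
$$
This has the form $\langle\theta_i^{*\top}\phi_i\rangle$. The term $h^\top\xi_N$ contributes $\frac nbh^\top Q^{k-1}F_i$ to the coefficient of $Y_{ik}$, where $F_i$ is the $i$-th column of $F$, and $\frac1bh^\top Q^{k-1}f$ to that of $Z_{ik}$. Hence (19) gives $\|\theta_i^*\|_1\le M$. Finally,
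$$
y_i-Y_{i1}=\frac{\dot Y_{i1}}b,\qquad v-Z_1=\frac{\dot Z_1}b,\qquad \dot v-\dot Z_2=\frac{\ddot Z_1+\ddot Z_2}b .
$$
By Lemma 5, each of these is at most $K/b$ in modulus. Subtracting (14) from (27) yields (26). ∎

*Lemma 7:* (**Mean error during learning**) There is $b_1\ge b_0$, depending only on the design data, with the following property. If $b\ge b_1$ and all DGUs remain in the learning phase from some time on, then
$$
\limsup_{t\to\infty}\frac1t\int_0^t\eta\le\frac{K_\varepsilon}b.\tag{28}
$$

*Proof:* By Lemma 5, there is $K_1$, depending only on the design data, such that $a_i|L_{ti}\dot v+R_{ti}v|\le K_1$ after $t_s$. Let $\kappa=\min\{1,\varepsilon/(2K_1)\}$ and take $\lambda^*$ from Lemma 6. Choose $t_0\ge t_s$ after which (26) holds and all DGUs are learning. Integrals below are over $[t_0,t]$.

Put $e=\lambda-\lambda^\circ$ and $\sigma=W^{-1}s=I_t-a\lambda$. Then
$$\tilde I_t=\sigma+ae,\qquad np=a^\top L_t\sigma,\qquad nq=a^\top R_t\sigma-a^\top\tilde V.$$
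Consider the energy
$$
S=\frac1{2n}\big(\sigma^\top L_t\sigma+\tilde V^\top C_t\tilde V+\tilde I^\top L\tilde I\big).
$$
Along (12),
$$
\begin{aligned}
n\dot S&=\sigma^\top(\tilde u-R_t\sigma-R_tae-\tilde V-L_ta\dot e)+\tilde V^\top(\sigma+ae)-\tilde V^\top G\tilde V-\tilde I^\top R\tilde I\\
&\le\sigma^\top\tilde u-n(\dot ep+eq).
\end{aligned}
$$
For a locally absolutely continuous function $g$, write $\mathcal J[g]=\int(\dot gp+gq)$. By (25),
$$
\varepsilon\int\langle a_i|s_i|\rangle+\mathcal J[e]\le S(t_0).\tag{29}
$$
The functional $\mathcal J$ is linear. We split
$$e=(\lambda-\lambda^*)+e^*-\kappa v,\qquad e^*=\lambda^*-\lambda^\circ+\kappa v,$$
and bound the three contributions from below.

*First term.* By Lemma 5, $\|p\dot\phi_i+q\phi_i\|_\infty\le K$. Choose $b_1$ such that $Kb^{-3}\le1/(2b^2+1)$ for $b\ge b_1$. The saturation in (20) is then inactive, and (21) gives $\|\dot\theta_i\|_1\le K/b$. Define
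$$
\Psi_i=\tfrac12|\vartheta_i-\theta_i^*|^2-\tfrac12\operatorname{dist}(\vartheta_i,\Theta)^2 .
$$
This function is nonnegative because $\theta_i^*\in\Theta$. It is $C^1$ in $\vartheta_i$, with gradient $\theta_i-\theta_i^*$. Hence $b^3\dot\Psi_i=(\theta_i-\theta_i^*)^\top(p\dot\phi_i+q\phi_i)$, and
$$
\mathcal J[\lambda-\lambda^*]=b^3\int\langle\dot\Psi_i\rangle+\int p\,\langle\dot\theta_i^\top\phi_i\rangle\ge-b^3\langle\Psi_i(t_0)\rangle-\frac Kb(t-t_0).
$$

*Second term.* Integration by parts, (26) and Lemma 5 give
$$
\mathcal J[e^*]=\big[e^*p\big]_{t_0}^t+\int e^*(q-\dot p)\ge-K-\frac Kb(t-t_0).
$$

*Third term.* By the choice of $\kappa$,
$$
\mathcal J[-\kappa v]=\kappa\int v^2-\kappa\int\big\langle a_i^2(L_{ti}\dot v+R_{ti}v)s_i\big\rangle\ge\kappa\int v^2-\frac\varepsilon2\int\langle a_i|s_i|\rangle.
$$

Inserting the three bounds in (29), we obtain
$$
\limsup_{t\to\infty}\frac1t\int\Big(\frac\varepsilon2\langle a_i|s_i|\rangle+\kappa v^2\Big)\le\frac Kb .
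$$
The mean minimizes the mean square deviation, and $|s_i|\le K$. Therefore $\langle d_i^2\rangle\le\langle s_i^2\rangle\le K\langle a_i|s_i|\rangle$, and (28) follows. ∎

### C. The locking phase

*Lemma 8:* (**Local finite-time convergence**) There is $r_\varepsilon>0$, depending only on $\varepsilon$ and the design data, with the following property. If $t_0\ge t_s$, $|\tilde x(t_0)|\le r_\varepsilon$, and all DGUs are locking on $[t_0,t_1)$, then $\eta=0$ on $[t_0+1,t_1)$.

*Proof:* By (12) and the definition of $\chi$, we have $|\dot\chi_i-w_i\tilde u_i/L_{ti}|\le K|\tilde x|$. Let $\bar r=\alpha/K$, with this $K$. We first work on an interval in $[t_0,t_1)$ that starts at $t_0$ and on which $|\tilde x|\le\bar r$. There, (24) and (25) give
$$
\dot\chi_i\operatorname{sgn}s_i\le-\alpha\quad\text{a.e. on }\{s_i\ne0\}.\tag{30}
$$

Put $\rho=k_s/c$ and $\mu_i=1-\rho\gamma_i$. By (6) and (24), $\mu_i\ge0$ and $\langle\mu\rangle=1-\rho<1$. Let $\beta=ck_v\lfloor v\rceil^{1/2}$ and $z=\chi+\beta\mathbb 1$. From (15) and (23),
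$$
s_i=\chi_i-\langle\mu_j\chi_j\rangle+\rho\beta=z_i-\langle\mu_jz_j\rangle.\tag{31}
$$
Consider the continuous function
$$
\Lambda=\max\{\Lambda_1,\Lambda_2\},\qquad \Lambda_1=2\|\chi\|_\infty,\qquad \Lambda_2=\|z\|_\infty+3|\beta|.
$$
If $\Lambda=\Lambda_2>0$, then $2\|\chi\|_\infty\le\|\chi\|_\infty+4|\beta|$. Thus $\|\chi\|_\infty\le4|\beta|$, and $v\ne0$. Near such a time $\beta$ is $C^1$, and at that time (15) gives
$$
\dot\beta=\frac{ck_v^2\langle\gamma_i\chi_i\rangle}{2|\beta|},\qquad|\dot\beta|\le2ck_v^2.\tag{32}
$$
Near a time with $\Lambda_1>\Lambda_2$ we have $\Lambda=\Lambda_1$. Hence $\Lambda$ is locally Lipschitz in time on $\{\Lambda>0\}$. At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as each function attaining it. On $\{\Lambda>0\}$ there are three cases.

*Case 1: $\Lambda_1>\Lambda_2$.* Then $\|\chi\|_\infty>|\beta|$. For an index with $|\chi_i|=\|\chi\|_\infty$, (31) gives
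$$|s_i-\chi_i|\le(1-\rho)\|\chi\|_\infty+\rho|\beta|<|\chi_i|.$$
So $s_i$ has the sign of $\chi_i$, and (30) gives $\dot\Lambda\le-2\alpha$.

*Case 2: $\Lambda=\Lambda_2$ and $z\ne0$.* For an index with $|z_i|=\|z\|_\infty$, (31) gives $|s_i-z_i|\le(1-\rho)|z_i|$. So $s_i$ has the sign of $z_i$. By (30), (32) and (24),
$$\dot\Lambda\le-\alpha+4|\dot\beta|\le-2ck_v^2.$$

*Case 3: $\Lambda=\Lambda_2$ and $z=0$.* The function $\|z\|_\infty$ is at its minimum, so its derivative is zero where it exists. Since $\chi=-\beta\mathbb 1$, (32) gives $\dot\Lambda=-\frac32ck_v^2$.

In all cases $\dot\Lambda\le-ck_v^2$, and therefore
$$
\Lambda(t)\le\max\{0,\ \Lambda(t_0)-ck_v^2(t-t_0)\}.\tag{33}
$$

It remains to keep $|\tilde x|$ below $\bar r$. For $r_\varepsilon\le1$ we have $\Lambda(t_0)\le K_\varepsilon\sqrt{r_\varepsilon}$, so (33) bounds $\chi$ and $v$ by $K_\varepsilon\sqrt{r_\varepsilon}$. Since $Fy=F\chi$, (11) and (13) give the same bound for $\xi$. By Lemma 3, $|\tilde x|\le K_\varepsilon\sqrt{r_\varepsilon}$ on the interval considered.

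Choose $r_\varepsilon<\bar r$ so small that this last bound is less than $\bar r$ and that $\Lambda(t_0)\le ck_v^2$, for all admissible networks. By continuity, $|\tilde x|$ cannot reach $\bar r$ on $[t_0,t_1)$. Then (33) gives $\chi=0$ and $v=0$ on $[t_0+1,t_1)$. By (15), $d=\chi-\langle\chi\rangle\mathbb 1=0$ there. ∎

*Lemma 9:* (**Error at a quiet time**) If $t_0\ge t_s+T$ is quiet for one DGU, then it is quiet for all of them, and
$$
|\tilde x(t_0)|\le K\big(e^{-\omega T}+\sqrt\delta\big).\tag{34}
$$

*Proof:* The first claim follows from $\hat\eta_i=\eta$. On $[t_0-T,t_0]$ we have $|d|\le\sqrt n\,\delta$ and $|v|\le\delta$. Since $Fy=Fd$ and $|\xi(t_0-T)|\le K$, (11) and (13) give $|\xi(t_0)|\le K(e^{-\omega T}+\delta)$. Taylor's formula on $[t_0-\sqrt\delta,t_0]$, with $|\ddot v|\le K$, gives $|\dot v(t_0)|\le K\sqrt\delta$. By (15), $|\chi(t_0)|\le K\sqrt\delta$, and Lemma 3 yields (34). ∎

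### D. Attainment of the objectives

We can now prove the main result.

*Theorem 1:* (**Exact current sharing and voltage balancing**) Let Assumptions 1 and 2 hold and let $\varepsilon>0$. The controller of Sections IV and V, run after the test of Lemma 1, can be tuned from $\varepsilon$ and the design data alone so that the following holds.

For every admissible network, every demand with $\Delta>\varepsilon$, and all initial values of $x,\pi,\zeta,Y,Z,\vartheta$, every closed-loop solution is bounded, satisfies (2), and attains Objectives 1 and 2 at a finite time $T_r$. After $T_r$, the error $x-x^\circ$ decays exponentially.

*Proof:* Take $M$ from (19), $k_s,k_v$ from (24), and $\nu,k_1,k_2$ from Lemma 5. Choose $T\ge2$ and $\delta\in(0,1]$ so that the right-hand side of (34) is at most $r_\varepsilon$. Let $K_2\ge1$ be a bound on $|\dot\eta|$ from Lemma 5. With $K_\varepsilon$ from (28), choose an integer $b\ge b_1$ such that
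$$
\frac{K_\varepsilon}b<\frac{\delta^4}{4K_2T}.\tag{35}
$$

Suppose that no time $t\ge t_s+T$ is quiet. Then all DGUs are learning from $t_s+3T$ on, so (28) holds. On the other hand, every interval of length $T$ after $t_s$ contains a point at which $\eta>\delta^2$. It therefore contains a subinterval of length $\delta^2/(2K_2)$ on which $\eta\ge\delta^2/2$. The long-run mean of $\eta$ is thus at least $\delta^4/(4K_2T)$, which contradicts (28) and (35).

Hence there is a quiet time $t_0\ge t_s+T$. By Lemma 9, it is quiet for all DGUs and $|\tilde x(t_0)|\le r_\varepsilon$. Let $t_1\in[t_0+2T,\infty]$ be maximal such that all DGUs are locking on $[t_0,t_1)$. By Lemma 8, $\eta=0$ on $[t_0+1,t_1)$. If $t_1$ were finite, it would be quiet for all DGUs, because $\eta$ is continuous and $t_1-T\ge t_0+1$. Locking would then continue beyond $t_1$. So $t_1=\infty$, and both objectives hold with $T_r=t_0+1$.

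After $T_r$ we have $\chi=0$, $v=0$ and $\dot\xi=A_0\xi$, so $\tilde x$ decays exponentially. The states $\vartheta_i$ are constant after $t_0$. All other states are bounded by Lemmas 4 and 5 and by the exactness of (17). ∎

The second result shows that the margin condition cannot be relaxed beyond the boundary case $\Delta=0$.

*Theorem 2:* (**Necessity of a nonnegative margin**) Consider an admissible network, a bounded measurable demand, and a solution of (1) with any measurable input satisfying (2). Then $\Delta\ge0$ in each of the following cases.

*i)* Objectives 1 and 2 hold.

*ii)* The objectives hold asymptotically, that is $\eta(t)\to0$, and the demand is regular with $u^\circ$ uniformly continuous on a half-line.

*Proof:* *i)* For $t\ge T_r$ we have $a^\top\dot V=0$. By (1),
$$a^\top C_t^{-1}I_L=a^\top C_t^{-1}(I_t+\mathcal BI-GV)\quad\text{a.e.},$$
so the demand is regular. Since $d=0$ and $v=0$, Lemma 3 gives $\chi=0$ and $\dot\xi=A_0\xi$. Thus $\tilde x$ is a linear function of $\xi$, and both $\tilde x$ and $\dot{\tilde x}$ tend to zero. By (12), $u-u^\circ\to0$ outside a null set. As $u\in\mathcal U$, we get $\Delta\ge0$.

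*ii)* By Lemma 2, $\lambda^\circ$ and $V^\circ$ are bounded. By (8), so are the integrals of $u^\circ$ over unit intervals. Uniform continuity then makes $u^\circ$ bounded on a half-line. Consequently $\tilde x$ and $\ddot v$ are bounded, and Barbalat's lemma gives $\dot v\to0$. By (13) and (15), $\xi\to0$ and $\chi\to0$, so $\tilde x\to0$.

Integrating the first line of (12) gives $\int_t^{t+\tau}(u-u^\circ)\to0$ for each $\tau>0$. Since $\mathcal U$ is convex, the distance from $\frac1\tau\int_t^{t+\tau}u^\circ$ to $\mathcal U$ tends to zero. Letting $\tau\to0$ and using uniform continuity, we obtain $\operatorname{dist}(u^\circ(t),\mathcal U)\to0$. ∎

To compare with [1], let $\bar u(I_L)$ denote the steady-state input that meets both objectives for a constant demand $I_L$. For $G=0$ it is the input $\bar u^{opt}$ of [1, Lemma 1].

*Corollary 1:* (**Lipschitz and constant demands**) For a Lipschitz demand,
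$$
\operatorname*{ess\,lim\,sup}_{t\to\infty}|u^\circ(t)-\bar u(I_L(t))|\le K\operatorname*{ess\,lim\,sup}_{t\to\infty}|\dot I_L(t)|,\tag{36}
$$
where $K$ does not depend on $\mathcal U$. Given bounds on $I_L$ and $\dot I_L$, Theorem 1 therefore applies to all such demands once $\mathcal U$ is wide enough.

For a constant demand, Theorem 1 applies whenever $u_i^-+\varepsilon<\bar u_i(I_L)<u_i^+-\varepsilon$ for all $i$. If moreover $G=0$, then $I_t$ converges exponentially to $W^{-1}\mathbb 1\mathbb 1^\top I_L/(\mathbb 1^\top W^{-1}\mathbb 1)$. If $\bar u(I_L)\notin\mathcal U$, the objectives cannot be met even asymptotically.

*Proof:* On the affine space $a^\top V^\circ=a^\top V^\star$, system (7) has state operator $A_0$. For each frozen demand it has a unique equilibrium, which is affine in $I_L$ and is the steady state that meets both objectives. The deviation of $(V^\circ,I^\circ)$ from this equilibrium solves a system with state operator $A_0$ and an input bounded by $K|\dot I_L|$. By (11), the deviation and its derivative are asymptotically bounded by the right-hand side of (36). The same then holds for $\dot\lambda^\circ$, and (8) gives (36).

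For a constant demand, $u^\circ$ is continuous and converges to $\bar u(I_L)$. When $G=0$, summing the steady-state current balances shows that $\lambda^\circ$ converges exponentially to $\mathbb 1^\top I_L/\mathbb 1^\top a$. The claims now follow from Theorems 1 and 2. ∎

*Remark 2:* (**Scope and cost**) Theorem 1 establishes what is achievable, and its tuning is conservative. The filter order required by (35) can be very large, and $T_r$ depends on the solution. Each DGU transmits twelve scalars, compared with one in [1], and the gains depend on $n$ and $\ell_c$. The input is discontinuous, as in the second order scheme of [1]. Noise, delays, constant power loads and transient limits on currents or voltages are not covered.

## VII. AN ANALYTICAL EXAMPLE

Consider two identical DGUs joined by one line, with $w_i=1$, $V_i^\star=V_0$, $G=0$ and $\mathcal U=[0,V_{DC}]^2$. Let $I_L=(I_0+D\sin\Omega t,\ I_0)$, with $D,\Omega>0$. By (1), the transfer function from $I_{t1}-I_{t2}-D\sin\Omega t$ to $V_1-V_2$ is
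$$
H(s)=\frac{Ls+R}{C_ts(Ls+R)+2},
$$
where $s$ now denotes the Laplace variable.

Here $\lambda^\circ=I_0+\frac D2\sin\Omega t$, and the ideal inputs oscillate around $\bar u=V_0+R_tI_0$. From (8),
$$
\Delta=\min\{\bar u,\ V_{DC}-\bar u\}-\frac D2\max_\pm\big|R_t+\mathrm i\Omega L_t\pm H(\mathrm i\Omega)\big|.\tag{37}
$$
Take the parameters of DGU 1 and line $\{1,2\}$ in [1, Tables II and III], with $V_0=380$ V, $I_0=30$ A, $V_{DC}=400$ V and a 100 Hz ripple. Then (37) vanishes at $D\approx24.3$ A. For each smaller amplitude, Theorem 1 with $\varepsilon<\Delta$ gives exact sharing and balancing. For each larger amplitude, Theorem 2 excludes them, even asymptotically.

On the sliding manifold of [1], with consensus gain $\gamma_{12}$, one has $\dot V_1-\dot V_2=-2\gamma_{12}(I_{t1}-I_{t2})$. The mismatch $I_{t1}-I_{t2}$ then tends to a sinusoid of amplitude
$$
D\left|\frac{s(Ls+R)}{(1+2\gamma_{12}C_t)\,s(Ls+R)+4\gamma_{12}}\right|_{s=\mathrm i\Omega}.
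$$
This is nonzero for every finite gain. For the gain $\gamma_{12}=10$ used in [1], it is about $0.73D$.

## VIII. CONCLUSIONS

For a linear DC microgrid with bounded converter voltages, ideal measurements, ideal communication and ideal switching, a single margin decides whether exact current sharing and voltage balancing are possible, except when that margin is zero. A negative margin excludes them for every controller. For each prescribed positive margin, one distributed controller that knows only bounds on the network attains them globally and in finite time. The boundary case, a controller of low order, and the extension to constant power loads and imperfect communication remain open.

## REFERENCES

[1] M. Cucuzzella, S. Trip, C. De Persis, X. Cheng, A. Ferrara, and A. van der Schaft, "A robust consensus algorithm for current sharing and voltage regulation in DC microgrids," arXiv:1708.04608, 2017.

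[2] V. Nasirian, S. Moayedi, A. Davoudi, and F. L. Lewis, "Distributed cooperative control of DC microgrids," *IEEE Trans. Power Electron.*, vol. 30, 2015.

[3] M. Tucci, L. Meng, J. M. Guerrero, and G. Ferrari-Trecate, "Stable current sharing and voltage balancing in DC microgrids: A consensus-based secondary control layer," *Automatica*, vol. 95, 2018.

[4] S. Trip, M. Cucuzzella, X. Cheng, and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] P. Nahata, M. S. Turan, and G. Ferrari-Trecate, "Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads," arXiv:2007.10134, 2020.

[6] M. J. Najafirad and S. Welikala, "Dissipativity-based distributed control and communication topology co-design for nonlinear DC microgrids," arXiv:2603.27427, 2026.

[7] A. J. Malan, P. Jané-Soneira, F. Strehle, and S. Hohmann, "Passivity-based power sharing and voltage regulation in DC microgrids with unactuated buses," arXiv:2301.13533, 2023.

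[8] C. Skaga, M. S. Sadabadi, and G. Bergna-Diaz, "DC microgrids with nested nonlinear distributed control: Scalable large-signal stability and voltage containment," arXiv:2602.14725, 2026.

[9] S. Sahoo and S. Mishra, "A distributed finite-time secondary average voltage regulation and current sharing controller for DC microgrids," *IEEE Trans. Smart Grid*, vol. 10, 2019.

[10] A. Silani, M. Cucuzzella, J. M. A. Scherpen, and M. J. Yazdanpanah, "Passivity properties for regulation of DC networks with stochastic load demand," arXiv:2010.12791, 2020.

[11] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," *Automatica*, vol. 51, 2015.

[12] Y. Kawano, M. Cucuzzella, S. Feng, and J. M. A. Scherpen, "Krasovskii and shifted passivity based output consensus," arXiv:2207.01430, 2022.

[13] S. R. Sanders and G. C. Verghese, "Lyapunov-based control for switched power converters," *IEEE Trans. Power Electron.*, vol. 7, 1992.

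[14] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[15] J. George and R. A. Freeman, "Robust dynamic average consensus algorithms," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[16] R. Aldana-López, R. Aragüés, and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," *Automatica*, vol. 141, 2022.

[17] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[18] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[19] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[20] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

[21] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," in *Proc. Int. Conf. Machine Learning*, 2019.

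[22] S. P. Kárason and A. M. Annaswamy, "Adaptive control in the presence of input constraints," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[23] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
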